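# False-Alarm Times of Rolling Principal Components in Any Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A rolling principal component analysis reports a new component when a sample eigenvalue crosses a threshold. We determine how long this takes when nothing has changed. For windows of $W$ standard Gaussian observations in $\mathbb R^n$, let $p$ be the probability that the largest eigenvalue of one scatter matrix exceeds $b$, and let $\tau$ be the first window in which it does. We prove

$$\Theta(R)\,p\,\tau\ \Rightarrow\ \mathrm{Exp}(1),\qquad \Theta(R)=\exp\Big(-2\sum_{k\ge1}\frac{\mathbb P(F_{k,k}>R)}{k}\Big),$$

where $F_{k,k}$ has the $F$ distribution and $R>1$ is the ratio of the two solutions of $W/a+n/(1-a)=b$. We assume only that $W\to\infty$, $p\to0$ and $\log(1/p)=O(W)$. The dimension is arbitrary, and the threshold may lie anywhere from the Tracy–Widom tail to the large-deviation range. The theorem yields the asymptotically exact average run length whenever it is at least of order $W$, and a Gumbel law for the running maximum. We extend it to the first eigenvalue after $r$ unknown supercritical spikes and, for $n\asymp W$ and polynomial horizons, to non-Gaussian observations.

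## 1 Introduction

### 1.1 The first spurious component

Let $(x_s)_{s\in\mathbb Z}$ be i.i.d. centered vectors in $\mathbb R^n$ with identity covariance. For the window $I_t=\{t-W+1,\dots,t\}$, put

$$S_t=\sum_{s\in I_t}x_sx_s^\top,\qquad \lambda(t)=\lambda_1(S_t),\qquad A_t=\{\lambda(t)>b\}.$$

We call $A_t$ an *alarm*: the analyst concludes that a new direction has entered the principal subspace. Every alarm is false under this model. We study

$$\tau=\min\{t\ge0:\lambda(t)>b\}.$$

For Gaussian data, the single-window probability $p=\mathbb P(A_0)$ can be computed exactly [3]. It does not determine the law of $\tau$, because overlapping windows raise alarms in clusters. When $n\asymp W$ and the horizon is polynomial, treating the windows as independent underestimates $\tau$ by a factor $W^{2/3+o(1)}$.

The right correction depends on $(n,W,b)$ through one number. The convex function

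$$\psi(a)=\frac Wa+\frac n{1-a},\qquad 0<a<1,$$

has minimum $\mu=(\sqrt n+\sqrt W)^2$. For $b>\mu$, let $a_-<a_+$ solve $\psi(a)=b$, and set

$$R=\frac{a_+}{a_-},\qquad \Theta(R)=\exp\Big(-2\sum_{k\ge1}\frac{\mathbb P(F_{k,k}>R)}k\Big).\tag{1}$$

During an alarm, an entering observation raises the top eigenvalue by about $\chi_1^2/a_+$, and an exiting observation lowers it by about $\chi_1^2/a_-$. The constant $\Theta(R)$ is the probability that this random walk, started from a typical exceedance, never exceeds the threshold again.

### 1.2 Related work

Our starting point is [1]. That paper conditions on the observations shared by two adjacent windows and calibrates one step of the rolling projector in a strongly spiked Gaussian model. Its Remarks 5.4 and 8.1 leave open calibration over many overlapping times, regimes without a large eigengap, and non-Gaussian data. We address these questions for the statistic that decides the rank of the rolling subspace. Koman [13] gives a first-order null law for the projectors of two overlapping windows in fixed dimension.

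The stopping time $\tau$ is the largest-eigenvalue chart of sequential analysis. Xie and Seversky [28] bound its mean from below by a net argument. Xie and Xie [26] and Xie, Xie and Moustakides [27] derive approximations, either by neglecting the overlap or by inserting a local correlation estimate into a tail approximation for random fields. For $n=1$ the chart is a scan statistic, and its Poisson approximation is known; see Fang and Siegmund [7]. Li and Li [15] obtain a high-dimensional run length for a Frobenius-type statistic. To our knowledge, no limit law for $\tau$ has been proved in growing dimension.

In random matrix theory, time-dependent edge eigenvalues have scaling limits on bounded intervals of rescaled time [9, 10, 23]. Bao et al. [2] locate the decorrelation scale for Wigner minors. For records along nested matrices, Paquette and Zeitouni [18] and Yang [29] prove laws of the fractional logarithm, which concern the leading order. The law of $\tau$ requires probabilities of rare clusters up to a factor $1+o(1)$.

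Several of our tools are borrowed. Counting last exceedances follows O'Brien [17], and passing to a time grid follows Pickands [19]. Lemma 6.2 is a rolling-window form of the Lyons–Zheng decomposition [16]. Section 7 uses Green function comparison [6, 20], which was applied to small tail probabilities in [5].

### 1.3 Contributions

1. *Run-length law in any dimension* (Theorem 6.4). We prove $\Theta(R)p\tau\Rightarrow\mathrm{Exp}(1)$ with no relation between $n$ and $W$. If $W\Theta(R)p$ is bounded, then also
$$\mathbb E\tau\sim\frac1{\Theta(R)\,p}.$$

2. *Shape of a false alarm* (Proposition 5.2). Given an alarm, the top eigenvalue follows the chi-square walk described above. The proof reduces each block of boundary observations exactly to a single vector.

3. *Decoupling of rare events* (Proposition 5.4). We show $\mathbb P(A_0\cap A_t)\sim p^2$ at lags that can be $o(W)$, so the windows may share almost all their data. The proof replaces conditioning on an alarm by planting a spike, which becomes subcritical as the window moves.

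4. *Gumbel law and spiked nulls* (Corollaries 6.5 and 6.6). The running maximum is asymptotically Gumbel. With $r$ unknown spikes over a white bulk, the same calibration is always conservative for $\lambda_{r+1}$. It is asymptotically exact for supercritical spikes and subexponential horizons.

5. *Universality* (Theorem 7.1). For $n\asymp W$ and polynomial horizons, the Gaussian calibration holds for i.i.d. coordinates with finite moments of all orders.

### 1.4 Notation

A *spectrum* is a nonincreasing sequence of eigenvalues padded with zeros. Thus $XX^\top$ and the Gram matrix $X^\top X$ have the same spectrum. For an $n\times N$ standard Gaussian $X$, we denote it by $\nu^{n,N}$. The relation $\le_{\rm st}$ is stochastic domination for the coordinatewise order.

We write $\mathbb P_A=\mathbb P(\cdot\mid A_0)$, and $\|\cdot\|_q$ is the $L^q$ norm. Constants $c,C>0$ may change from line to line and do not depend on $n,W,b$.

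## 2 Setup

**Assumption 2.1** (Static white Gaussian null). The $x_s$ are independent standard Gaussian vectors in $\mathbb R^n$.

**Assumption 2.2** (Rare alarms). The parameters $(n,W,b)$ vary along a sequence with $W\to\infty$, $p\to0$ and $\log(1/p)=O(W)$.

Assumption 2.1 is in force unless another model is specified. For $b>\mu$, define

$$\Delta=b-\mu,\qquad \kappa=\frac{a_+-a_-}2,\qquad D=2b\kappa,\qquad K=\kappa\Delta,\qquad d=\frac{(R-1)^2}{2R}.$$

We will see that $1/\kappa$ is the size of a typical overshoot, $1/d$ is the time scale of a cluster, and $K\asymp\log(1/p)$. Both $\kappa$ and $K$ increase with $b$. The rescaled eigenvalue is

$$Y_t=\kappa(\lambda(t)-b).$$

Write $1/a_\mp=1+\theta_\pm$. Then $\theta_-<\theta_+$ solve $n+W+W\theta+n/\theta=b$, and

$$\begin{gathered}\theta_+\theta_-=\frac nW,\qquad b=W(1+\theta_+)(1+\theta_-),\qquad \Delta=W\big(\sqrt{\theta_+}-\sqrt{\theta_-}\big)^2,\\ D=W(\theta_+-\theta_-)=\sqrt{\Delta(\Delta+4\sqrt{nW})},\qquad d=\frac{D^2}{2bW}.\end{gathered}\tag{2}$$

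It follows that

$$\frac K{Wd}=\frac\Delta D=\frac{\sqrt{\theta_+}-\sqrt{\theta_-}}{\sqrt{\theta_+}+\sqrt{\theta_-}}\le1,\qquad 4\theta_-\frac\Delta D\le\theta_+-\theta_-\le4\theta_+\frac\Delta D.\tag{3}$$

If $K\to\infty$, moving $b$ by $O(1/\kappa)$ changes $\Delta,D,\kappa,K,d$ by factors $1+O(1/K)$.

## 3 Auxiliary inputs

We use the chi-square bound of [14]: for $w_i\ge0$, independent standard normal $\xi_i$, and $u>0$,

$$\mathbb P\Big(\Big|\sum_i w_i(\xi_i^2-1)\Big|>2\Big(u\sum_iw_i^2\Big)^{1/2}+2u\max_iw_i\Big)\le2e^{-u}.\tag{4}$$

The nonzero eigenvalues of $S_0$ have density proportional to

$$\prod_{i<j}(\lambda_i-\lambda_j)\prod_i\lambda_i^{(|n-W|-1)/2}e^{-\lambda_i/2}\qquad\text{on }\lambda_1>\lambda_2>\dots>0.\tag{5}$$

For $1\le t<W$, the *shared core* is $C_t=\sum_{s\in I_0\cap I_t}x_sx_s^\top$.

**Lemma 3.1** (Monotonicity). *Let $1\le t<W$.*

*(a) Under $\mathbb P$ and under $\mathbb P_A$, increasing functions of the spectrum of $S_0$ are nonnegatively correlated.*

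*(b) The conditional laws of the spectra of $C_t$ and $S_t$ increase stochastically with the spectrum of $S_0$.*

*(c) Under $\mathbb P_A$, the spectra of $C_t$ and $S_t$ dominate $\nu^{n,W-t}$ and $\nu^{n,W}$ respectively, and $(\lambda_{i+1}(S_0))_{i\ge1}\le_{\rm st}\nu^{n-1,W-1}$.*

*Proof.* The density (5) is log-supermodular on a sublattice, and remains so after multiplication by $\mathbf 1\{\lambda_1>b\}$. So (a) is the FKG inequality; see [4, 12].

The Gram matrix is orthogonally invariant. Hence the spectrum of $C_t$ is obtained by compressing $\mathrm{diag}(\lambda_1,\dots,\lambda_W)$ to an independent uniform subspace of dimension $W-t$. The spectrum of $S_t$ is then obtained by adding an independent white Wishart matrix to the diagonalized core. Both operations are monotone by Weyl's inequality, which gives (b).

The first claim of (c) follows from (a) and (b). By (5), the $\mathbb P_A$-law of $(\lambda_2,\lambda_3,\dots)$ has density proportional to

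$$\int_b^\infty z^{(|n-W|-1)/2}e^{-z/2}\prod_{2\le i\le n\wedge W}(z-\lambda_i)_+\,dz$$

relative to the law of $\nu^{n-1,W-1}$. This density is decreasing, so (a) for that ensemble gives the second claim. □

The next proof uses Gordon's comparison [8] at the level of exponential moments, as in Stojnic [25].

**Lemma 3.2** (Upper tail). *For $b>\mu$, let $J=\frac12\int_{a_-}^{a_+}(b-\psi(a))\,da=\int_\mu^b\kappa(z)\,dz$. Then $K/2\le J\le K$ and $p\le e^{-J}$.*

*Proof.* The two integrals agree by Fubini's theorem. The bounds on $J$ hold because $b-\psi$ is concave with maximum $\Delta$.

Let $X\in\mathbb R^{n\times W}$, $g\in\mathbb R$, $h\in\mathbb R^n$ and $h'\in\mathbb R^W$ be independent and standard Gaussian. On pairs of unit vectors, the processes $u^\top Xv+g$ and $\langle h,u\rangle+\langle h',v\rangle$ have equal variances, and the first has larger covariances. By Slepian's lemma, for $w>0$,

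$$e^{w^2/2}\,\mathbb Ee^{w\sqrt{\lambda(0)}}\le\mathbb Ee^{w|h|}\,\mathbb Ee^{w|h'|}.$$

Use $w|h|\le\alpha|h|^2/2+w^2/(2\alpha)$, and the same bound with $\beta$ for $h'$. Markov's inequality gives

$$p\le\exp\Big(-w\sqrt b+\frac{w^2}2\Big(\frac1\alpha+\frac1\beta-1\Big)\Big)(1-\alpha)^{-n/2}(1-\beta)^{-W/2}.$$

Take $\alpha=2\kappa/(1-a_-)$, $\beta=2\kappa/a_+$ and $w=2\kappa\sqrt b$. The first factor is $e^{-\kappa b}$, and the other two multiply to $\exp(\frac12\int_{a_-}^{a_+}\psi)$. □

Let $g_s,\gamma_s$ be independent standard normal variables, and let $E\sim\mathrm{Exp}(1)$ be independent of them. Define

$$Z_t=\frac12\sum_{s=1}^t\Big[(1-R^{-1})g_s^2-(R-1)\gamma_s^2\Big],\qquad \Theta_h=\mathbb P(E+Z_{jh}\le0\text{ for all }j\ge1).\tag{6}$$

Note that $\mathbb EZ_t=-td$.

**Lemma 3.3** (The boundary walk). *We have*

$$\mathbb P(E+Z_t>0)\le2(1+d/2)^{-t/2},\qquad \Theta_h=\exp\Big(-2\sum_{j\ge1}\frac{\mathbb P(F_{jh,jh}>R)}j\Big).$$

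*In particular $\Theta_1=\Theta(R)$, which is continuous in $R>1$. As $R\to1$, $\Theta(R)\sim d$. If also $hd\to\delta\in(0,\infty)$, then $\Theta_h\to\delta\,\omega(\delta)$, where $\omega(\delta)\to1$ as $\delta\downarrow0$.*

*Proof.* The first bound follows from $\mathbb Ee^{Z_1/2}=(1+d/2)^{-1/2}$. Also $\mathbb Ee^{Z_1}=1$, and tilting by $e^{Z_1}$ turns the law of $Z_1$ into that of $-Z_1$. Therefore

$$\mathbb Ee^{\max(Z_t,0)}=2-2\mathbb P(Z_t>0)=2-2\mathbb P(F_{t,t}>R).$$

Put $M_k=\max_{0\le j\le k}Z_{jh}$. Splitting off the first step gives

$$\mathbb Ee^{M_k}-\mathbb Ee^{M_{k-1}}=\mathbb E\big(1-e^{\max_{1\le j\le k}Z_{jh}}\big)_+\longrightarrow\Theta_h.$$

Spitzer's identity [24] states that $\sum_ks^k\mathbb Ee^{M_k}=\exp\sum_j s^j\,\mathbb Ee^{\max(Z_{jh},0)}/j$. Multiplying by $(1-s)^2$ and letting $s\uparrow1$ proves the formula.

Define $\delta\,\omega(\delta)=\exp(-2\sum_jj^{-1}\Phi(-\sqrt{j\delta/2}))$, with $\Phi$ the normal distribution function. Then $\omega(\delta)$ is Siegmund's overshoot function at $\sqrt{2\delta}$, which tends to one at zero [22]. The limit of $\Theta_h$ follows from the central limit theorem and dominated convergence.

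Finally, $\operatorname{Var}Z_1=2d(1+d)$. By Berry–Esseen, $\mathbb P(Z_j>0)-\Phi(-\sqrt{jd/(2+2d)})=O(j^{-1/2})$. For fixed $j$, this difference tends to zero as $R\to1$. Dominated convergence gives $\Theta(R)\sim d$. □

## 4 A single window above the threshold

**Definition 4.1** (Squeezed spectrum). A random spectrum $\Lambda$ is *squeezed for $(n,W)$* if
$$(\nu^{n,W}_{i+2})_{i\ge1}\le_{\rm st}\Lambda\le_{\rm st}\nu^{n,W}.$$

If $\Lambda$ has at most $N$ nonzero terms and $\xi$ is an independent standard Gaussian vector, put

$$m(z)=\sum_{i\le N}\frac1{z-\Lambda_i},\qquad Q(z)=\sum_{i\le N}\frac{\xi_i^2}{z-\Lambda_i}.\tag{7}$$

**Lemma 4.2** (Resolvent near the threshold). *Let $K\ge1$ and $0<\eta\le1/4$, and let $\Lambda$ be squeezed for $(n,W)$. Suppose either that $N\in\{W-1,W\}$ and $a=a_-$, or that $N=n-1$ and $a=1-a_+$. With probability at least $1-Ce^{-c\eta^2K}$, we have $\Lambda_1\le\mu+\Delta/4$ and, for all real $z$ with $|z-b|\le\eta\Delta$,*

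$$|m(z)-a|+|Q(z)-a|\le C\eta\kappa,\qquad |Q'(z)|\le C\kappa/\Delta.$$

*The constants are absolute.*

*Proof.* We may assume that $\eta^2K$ is large.

*Step 1: complex arguments.* Let $M=X^\top X$ for an $n\times W$ standard Gaussian $X$. Take $z$ with $|z-b|=\Delta/2$ and $y=\operatorname{Im}z>0$. Put $B=\Delta/y$, $H=(z-M)^{-1}$, $G=\operatorname{tr}MH$, and

$$\Pi=G^2-(z-n-W)G+nW=(G-G_-)(G-G_+).$$

Here $G_\pm=(z-n-W\pm D(z))/2$, with $D(z)$ the analytic continuation of $D$ in (2). We have $|D(z)|\asymp D$ and $c/B\le\arg D(z)\le\pi/6$. Since $\operatorname{Im}G\le0$, the quantity $\rho=|G-G_+|$ satisfies

$$\max(|\operatorname{Im}G|,\ cD/B)\le\rho\le CD+|\Pi|^{1/2}.\tag{8}$$

For a polynomial $F$ in $G$ and $\bar G$, Gaussian integration by parts in $G=\sum_{i,j}X_{ij}(XH)_{ij}$ gives

$$-\mathbb E[\Pi F]=z\,\mathbb E\big[\operatorname{tr}(MH^2)F+2z\operatorname{tr}(MH^3)\,\partial F+2\bar z\operatorname{tr}(MH\bar H^2)\,\bar\partial F\big].$$

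The first trace is at most $\rho/y$ in modulus, and the other two are at most $\rho/y^2$. Moreover $|z|/y\le CBD/K$ and $|\partial\Pi/\partial G|\le CB\rho$. Choose $F=\bar\Pi|\Pi|^{2q-2}$. Hölder's inequality yields

$$\|\Pi\|_{2q}\le C\sqrt q\,B^{3/2}\frac DK\,\|\rho\|_{2q}.$$

By (8), $\|\Pi\|_{2q}\le CqB^3D^2/K$, and therefore $\|G-G_-\|_{2q}\le CqB^4D/K$.

*Step 2: the real axis.* By Lemma 3.2, the event $\mathcal E=\{\lambda_1(M)\le\mu+\Delta/4\}$ has probability at least $1-e^{-cK}$. On $\mathcal E$, the function $|G-G_-|^{1/8}$ is subharmonic on the disc $|z-b|\le\Delta/2$. Since $|B|^{1/2}$ has bounded average over the boundary circle, Minkowski's inequality gives

$$\|(G(b)-W\theta_-)\mathbf 1_{\mathcal E}\|_{2q}\le CqD/K.$$

Hence $|G(b)-W\theta_-|\le\eta D$ outside an event of probability $Ce^{-c\eta K}$.

*Step 3: squeezed spectra.* The sum $G_\Lambda(b)=\sum_i\Lambda_i/(b-\Lambda_i)$, set to $+\infty$ if $\Lambda_1\ge b$, is increasing in $\Lambda$. On $\mathcal E$, deleting two terms from $G(b)$ changes it by at most $Cb/\Delta\le CD/K$. So Step 2 extends to $G_\Lambda(b)$.

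Now $m(b)=(G_\Lambda(b)+N)/b$, while $(W\theta_-+W)/b=a_-$ and $(W\theta_-+n)/b=1-a_+$. Thus $|m(b)-a|\le C\eta\kappa$.

Apply the same estimate at $b-\Delta/2$, where the value of $a$ is larger by at most $2\kappa$. Convexity of $m$ gives

$$\sum_{i\le N}(b-\Lambda_i)^{-2}\le C\kappa/\Delta=C\kappa^2/K.$$

Also $(b-\Lambda_1)^{-1}\le C\kappa/K$. By (4) with $u=\eta^2K$, we get $|Q(b)-m(b)|\le C\eta\kappa$ and $|Q'(b)|\le C\kappa/\Delta$. On $|z-b|\le\Delta/4$, the derivatives $m'$ and $Q'$ change by bounded factors, which finishes the proof. □

**Lemma 4.3** (Overshoot). *Let $W\to\infty$. Then $p\to0$ if and only if eventually $b>\mu$ and $K\to\infty$. In that case $\log(1/p)\sim J$, and*

$$\frac{\mathbb P(Y_0>y)}p\to e^{-y}\quad(y\in\mathbb R),\qquad \mathbb P_A(Y_0>y)\le e^{-y/2}+Ce^{-cK}\quad(y\ge0).\tag{9}$$

*Under Assumption 2.2, $R$ is bounded. If moreover $\log(1/p)=o(W)$, then $R\to1$.*

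*Proof.* Suppose $K\to\infty$. By Lemma 3.1, $\Lambda=(\lambda_{i+1}(S_0))_i$ is squeezed under $\mathbb P_A$. Take $N=W-1$. By (5), the conditional density of $\lambda(0)$ given $\Lambda$ has logarithmic derivative $-k(z)$ on $z>\Lambda_1$, where

$$k(z)=\frac12-\frac{n-W-1}{2z}-m(z)=\frac12-\frac{n+W-3+2G_\Lambda(z)}{2z}.$$

The second expression shows that $k$ is increasing. Since $a_++a_-=1+(W-n)/b$, the first expression and Lemma 4.2 give $k=\kappa(1+O(\eta))$ on $[b,b+\eta\Delta]$.

A small fixed $\eta$ proves the inequality in (9). Taking $\eta=K^{-1/4}$ proves the limit for $y\ge0$. For $y<0$, apply this case at the threshold $b+y/\kappa$.

If instead $b\le\mu$ or $K$ is bounded, then (2) gives $b\le\mu+C\sigma$, where

$$\sigma=\mu^{2/3}(nW)^{-1/6}.$$

Then $p$ stays away from zero. Along subsequences with $n\to\infty$, this follows from the Tracy–Widom limit of $(\lambda(0)-\mu)/\sigma$, which holds for every aspect ratio [21]. For fixed $n$, it follows from $\lambda(0)\ge(S_0)_{11}\sim\chi^2_W$. Together with Lemma 3.2, this proves the equivalence.

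Fix $\varepsilon>0$, and move from a threshold where $K$ is a large constant up to $b$, in steps $z\mapsto z+1/\kappa(z)$. By (9), each step adds at most $1+\varepsilon$ to $\log(1/p)$. It adds at least $1$ to $J$. With Lemma 3.2, this gives $\log(1/p)\sim J$.

Finally, $\theta_+/\theta_-\ge R$, so (3) gives $K/W\ge d(\sqrt R-1)/(\sqrt R+1)$. The last two claims follow. □

From now on Assumption 2.2 holds, and constants may depend on the bound for $R$. In particular, eventually,

$$d\asymp(R-1)^2,\qquad e^{-2K}\le p\le e^{-K/2}.$$

## 5 Overlapping windows given an alarm

### 5.1 One vector for each boundary block

Let $u$ and $v$ be top unit eigenvectors of $S_0$ and of its Gram matrix. Let $v_s$ be the coordinate of $v$ belonging to the $s$th exiting observation $x_{s-W}$. Write $\lambda^\circ,u^\circ$ for the top eigenpair of $C_t$.

**Lemma 5.1** (Exact boundary equations). *Let $1\le t<W$ and work under $\mathbb P_A$. There are variables $U,V\sim\chi^2_t$ and functions $Q^\circ,Q^+$ of the form (7) such that*

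$$\lambda(0)-\lambda^\circ=\frac U{Q^\circ(\lambda^\circ)},\qquad \lambda(t)-\lambda^\circ=\frac V{1-Q^+(\lambda(t))}.\tag{10}$$

*The spectrum $\Lambda^\circ$ of $Q^\circ$ is squeezed for $(n,W-t)$, with $N=W-t$. The spectrum $\Lambda^+$ of $Q^+$ is squeezed for $(n,W)$, with $N=n-1$. The number $\lambda^\circ$ is the only solution of the first equation above $\Lambda^\circ_1$, and $\lambda(t)$ is the only solution of the second above $\max(\lambda^\circ,\Lambda_1^+)$. If $\xi$ is the Gaussian vector in $Q^\circ$, then*

$$\sum_{s\le t}v_s^2=\frac U{U+|\xi|^2},\qquad V=\sum_{s=1}^t\langle u^\circ,x_s\rangle^2,\qquad \|uu^\top-u^\circ u^{\circ\top}\|_F^2\le\frac{2U\,|(Q^\circ)'(\lambda^\circ)|}{Q^\circ(\lambda^\circ)^2}.\tag{11}$$

*Proof. Exiting block.* In the eigenbasis of the Gram matrix, the $t$ exiting coordinates span a uniform subspace independent of the spectrum. Represent it as the column span of a $W\times t$ standard Gaussian matrix. Rotate the columns so that the first row becomes $(\sqrt U,0,\dots,0)$. The other rows remain standard Gaussian.

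Columns $2,\dots,t$ are now orthogonal to the top eigenvector. Compressing to their orthogonal complement leaves $\lambda(0)$ unchanged and turns the remaining eigenvalues into a spectrum $\Lambda^\circ$ with $W-t$ terms. The first column projects to $(\sqrt U,\xi)$, where $\xi$ is standard Gaussian and independent of $\Lambda^\circ$. This gives the first identity in (11).

Compressing away this last vector leads to the secular equation $U/(z-\lambda(0))+Q^\circ(z)=0$. Its unique root above $\Lambda_1^\circ$ is $\lambda^\circ$.

In $\mathbb R^n$, the last compression subtracts $yy^\top$, where $y$ is proportional to $(\sqrt{\lambda(0)U},(\sqrt{\Lambda_i^\circ}\,\xi_i)_i)$ in a basis beginning with $u$. The coordinates of $u^\circ$ are proportional to those of $y$ divided by the differences between $\lambda^\circ$ and the corresponding eigenvalues. Since $\Lambda_i^\circ\le\lambda(0)$, the squared tangent of the angle between $u$ and $u^\circ$ is at most $(\lambda(0)-\lambda^\circ)^2|(Q^\circ)'(\lambda^\circ)|/U$. This proves the inequality in (11).

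*Entering block.* Rotate the $t$ entering columns so that their components along $u^\circ$ become $(\sqrt V,0,\dots,0)$. Adding columns $2,\dots,t$ changes the core only on $(u^\circ)^\perp$. Call the resulting spectrum on that space $\Lambda^+$. Adding the first column leads to the equation $V/(z-\lambda^\circ)+Q^+(z)=1$, whose largest root is $\lambda(t)$.

*Squeezing.* Lemma 3.1(c) and monotonicity of compression give $\Lambda^\circ\le_{\rm st}\nu^{n-1,W-t}$. Interlacing gives $\lambda_{i+1}(C_t)\le\Lambda_i^\circ$, so adding $t-1$ independent columns gives $\Lambda^+\le_{\rm st}\nu^{n-1,W-1}$. These imply the required upper bounds.

The lower bounds follow from Lemma 3.1(c) and the interlacing inequalities $\Lambda_i^\circ\ge\lambda_{i+1}(C_t)$ and $\Lambda_i^+\ge\lambda_{i+2}(S_t)$. □

### 5.2 Short lags

Let $\varrho^2\sim\chi^2_W$ be independent of the data. For $s\le W$, realize the walk (6) by

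$$g_s^2=\langle u,x_s\rangle^2,\qquad \gamma_s^2=\varrho^2v_s^2.$$

Under $\mathbb P_A$, these are independent $\chi_1^2$ variables, and they are independent of $Y_0$.

**Proposition 5.2** (Shape and length of a cluster).

*(a) If $td=O(1)$, then $Y_t-Y_0-Z_t\to0$ in $\mathbb P_A$-probability.*

*(b) For all $t\ge1$, $\mathbb P_A(A_t)\le Ce^{-c\min(td,K)}$.*

*Proof.* Suppose $td\le K/4$, and put $b^\circ=b-t/a_-$. For the parameters $(n,W-t,b^\circ)$, the two roots in Section 2 are $\theta_+$ and $\theta_-/(1-t/W)$. By (3), the second exceeds $\theta_-$ by at most $(\theta_+-\theta_-)/8$. So $a_-$ is unchanged, and $\kappa,\Delta,K$ change by bounded factors.

Let $\eta$ be small. By Lemmas 4.2 and 5.1, outside an event of probability $Ce^{-c\eta^2K}$,

$$\begin{aligned}\frac\kappa{Q^\circ(z)}&=\frac{R-1}2+O(\eta d)&&\text{for }\kappa|z-b^\circ|\le c\eta K,\\ \frac\kappa{1-Q^+(z)}&=\frac{1-R^{-1}}2+O(\eta d)&&\text{for }\kappa|z-b|\le c\eta K.\end{aligned}$$

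Assume in addition, for a sufficiently small constant $c_1$, that

$$Y_0+td+(R-1)(|U-t|+|V-t|)\le c_1\eta K.\tag{12}$$

On the first interval,

$$\kappa\Big(z+\frac U{Q^\circ(z)}-\lambda(0)\Big)=\kappa(z-b^\circ)-Y_0+\frac{R-1}2(U-t)+O(\eta dU).$$

By (12), this function changes sign there, so the interval contains $\lambda^\circ$. In the same way, $z-V/(1-Q^+(z))-\lambda^\circ$ changes sign on the second interval, which therefore contains $\lambda(t)$. Substitution in (10) gives

$$Y_t=Y_0+\tfrac12\big[(1-R^{-1})V-(R-1)U\big]+O\big(\eta d(U+V)\big).\tag{13}$$

Also, (11) gives

$$\|uu^\top-u^\circ u^{\circ\top}\|_F^2\le CdU/K.\tag{14}$$

For (a), take $\eta=K^{-1/4}$. Then (12) holds with probability tending to one. Given the observations in $I_0$, the difference $V-\sum_{s\le t}g_s^2$ is centered with variance $2t\|uu^\top-u^\circ u^{\circ\top}\|_F^2$. By (14), it is $o_P(1/(R-1))$.

By (11), $\sum_{s\le t}\gamma_s^2=U(1+O_P(W^{-1/2}))$. Moreover $(R-1)t/\sqrt W=O((Wd)^{-1/2})=O(K^{-1/2})$. So the second term in (13) is $Z_t+o_P(1)$.

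For (b), fix $\eta$ so small that the error in (13) is at most $td/4$ whenever $U+V\le4t$. Let $td\le c_1\eta K/2$. By (4) and (9), outside an event of probability $Ce^{-ctd}$, each of

$$Y_0,\qquad(R-1)|U-t|,\qquad(R-1)|V-t|$$

is at most $td/8$. Then (12) holds, $U+V\le4t$, and (13) gives $Y_t\le-td/2$. This proves (b) in that range.

For larger $t$, note that the two alarms are conditionally i.i.d. given the shared observations. Thus

$$\mathbb P(A_0\cap A_t)=\mathbb E\big[\mathbb P(A_0\mid x_s,\ s\in I_0\cap I_t)^2\big].\tag{15}$$

By Jensen's inequality, this is nonincreasing in $t$. □

**Remark 5.3** (The spurious direction is stable). Suppose $td=O(1)$. Swapping the two boundary blocks in (14) shows that the top projector of $S_t$ is close to that of $C_t$, conditionally on $Y_t>-y$ for any fixed $y$. That event has probability $O(p)$ and, for large $y$, contains most of $A_0$. Hence the difference of the top projectors of $S_0$ and $S_t$ tends to zero in $\mathbb P_A$-probability. Persistence of a direction throughout a cluster is therefore no evidence that it is real.

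### 5.3 Long lags

**Proposition 5.4** (Decoupling). *If $t\ge\min(W,K^5/d)$, then $\mathbb P(A_0\cap A_t)\sim p^2$. Moreover $\mathbb P_A(F)-\mathbb P(F)\to0$, uniformly over events $F\in\sigma(x_s:s>t-W)$.*

*Proof.* We may assume $K^5/d\le t<W$. It suffices to show $\mathbb P_A(A_t)\le(1+o(1))p$. Indeed, (15) then shows that $\mathbb P(A_0\mid x_s,\ s>t-W)/p$ tends to one in $L^2$.

*Step 1: planting a spike.* Put $\ell=(2-R^{-1})/a_-$. Under $\mathbb P_\ell$, give the first coordinate of each observation in $I_0$ variance $\ell$, and leave everything else unchanged. The likelihood ratio of the spectrum of $S_0$ is proportional to

$$\int_{|e|=1}\exp\Big(\frac{1-1/\ell}2\sum_i\lambda_ie_i^2\Big)\,de,$$

which is increasing. The Gram matrix remains orthogonally invariant. So the conditional probability of $A_t$ given this spectrum is the same increasing function under both laws. Lemma 3.1(a), applied under $\mathbb P_A$, gives

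$$\mathbb P_A(A_t)\le\mathbb P_\ell(A_t\mid A_0)\le\frac{\mathbb P_\ell(A_t)}{\mathbb P_\ell(A_0)}.\tag{16}$$

In either window, the Gram matrix is $M+yy^\top$, where $y$ is the first row of the data. The matrix $M$ is independent of $y$, is orthogonally invariant, and has the squeezed spectrum $\nu^{n-1,W}$. If $\lambda_1(M)<b$, an alarm occurs exactly when

$$y^\top(b-M)^{-1}y=\frac{|y|^2}{|\xi|^2}\,Q(b)>1.\tag{17}$$

Here $Q$ is as in (7) with $N=W$, and $\xi$ points along $y$ in the eigenbasis of $M$.

For $I_0$, we may take $y=\sqrt\ell\,\xi$. With probability tending to one, Lemma 4.2 gives $\ell Q(b)\ge(2-R^{-1})(1-C\eta(R-1))>1$ for a small fixed $\eta$. Thus $\mathbb P_\ell(A_0)\to1$.

*Step 2: the spike has become subcritical.* For $I_t$, we have $|y|^2\sim\ell\chi^2_{W-t}+\chi^2_t$. By (4), outside an event of probability $Ce^{-K^2}$,

$$\frac{|y|^2}{|\xi|^2}\le\ell\Big(1-\Big(1-\frac1\ell\Big)\frac tW+\frac{CK}{\sqrt W}\Big).$$

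By (3), $K/\sqrt W\le C\sqrt K(R-1)$. Since $\ell\ge1+\theta_+$, (3) also gives

$$\Big(1-\frac1\ell\Big)\frac tW\ge\frac{\theta_+}{1+\theta_+}\,K^4\frac\Delta D\ge\frac{K^4(R-1)}{4R}.$$

Consequently $|y|^2/|\xi|^2\le a_-^{-1}e^{-cK^4(R-1)}$.

Choose $b'>b$ whose parameters satisfy $\kappa'\Delta'=K^2$. Then $\kappa'\le K\kappa$. By Lemma 4.2 at $b'$, outside an event of probability $Ce^{-cK^2}$,

$$Q(b')\le a_-+C\kappa',\qquad |Q'(b')|\le C\kappa'/\Delta'.$$

If $\lambda_1(M)\le b-1/(\kappa K)$, comparing the sums term by term gives

$$Q(b)\le Q(b')+\Delta'(1+\Delta'\kappa K)|Q'(b')|\le a_-\big(1+CK^3(R-1)\big).$$

Then (17) fails for large $K$. Therefore

$$\mathbb P_\ell(A_t)\le\mathbb P(Y_0>-1/K)+Ce^{-cK^2}=(1+o(1))p,$$

by (9) and $p\ge e^{-2K}$. Insert this in (16). □

## 6 The run length

### 6.1 Alarms on a grid

**Proposition 6.1** (Exponential law on a grid). *Let $h$ be a positive integer with $hd\asymp1$. Let $q_k$ be the probability of no alarm at the times $h,2h,\dots,kh$. Then*
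$$\sup_k|q_k-e^{-kp\Theta_h}|\to0.$$

*Proof.* By stationarity,

$$q_k-q_{k+1}=p\,\mathbb P_A(\text{no alarm at }h,\dots,kh).\tag{18}$$

Fix an integer $j_0$, let $k\ge j_0$, and put $t_0=\min(W,\lceil K^6/d\rceil)$. Since $Wd\ge K$, we have $t_0/h\to\infty$. Define two events:

- $\mathcal N$: no alarm occurs at $h,\dots,j_0h$;
- $F$: no alarm occurs at grid times in $[t_0,kh]\setminus[W,W+t_0)$.

Only $O(K^6)$ grid times are omitted from $F$. Union bounds and Proposition 5.2(b) show that $\mathbb P(F)=q_k+o(1)$, and that the conditional probability in (18) equals $\mathbb P_A(\mathcal N\cap F)+O(e^{-cj_0})+o(1)$. All errors here and below are uniform in $k$.

By Proposition 5.2(a) and (9), we may replace $\mathbf 1_{\mathcal N}$ by

$$H_1=\mathbf 1\{Y_0+Z_{jh}\le0\text{ for }1\le j\le j_0\}.$$

Take $\lfloor t_0/(j_0h)\rfloor$ disjoint groups of $j_0h$ indices from $\{1,\dots,t_0\}$. Define $H_i$ like $H_1$, using the variables $g_s,\gamma_s$ of the $i$th group. Given $Y_0$, the $H_i$ are i.i.d. with mean $\phi(Y_0)$, where $\phi(y)=\mathbb P(y+\max_{1\le j\le j_0}Z_{jh}\le0)$.

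Every window involved in $F$ contains all or none of $x_1,\dots,x_{t_0}$. It contains none of the first $t_0$ exiting observations. Permutations within either set therefore preserve $F$, $Y_0$ and $\mathbb P_A$. Hence $\mathbb E_A[H_i\mathbf 1_F]$ does not depend on $i$. Averaging over $i$ gives

$$\mathbb P_A(\mathcal N\cap F)=\mathbb E_A[\phi(Y_0)\mathbf 1_F]+o(1).$$

For fixed $y\ge0$, Proposition 5.4 at the threshold $b+y/\kappa$ and (9) give

$$\mathbb P_A(\{Y_0>y\}\cap F)=e^{-y}\,\mathbb P(F)+o(1).$$

By monotonicity, this is uniform in $y$. Since $\phi$ is monotone and bounded, $\mathbb E_A[\phi(Y_0)\mathbf 1_F]=\mathbb P(F)\,\mathbb E\phi(E)+o(1)$. By Lemma 3.3, $\mathbb E\phi(E)=\Theta_h+O(e^{-cj_0})$ and $\Theta_h\ge c$.

Thus (18) becomes

$$q_{k+1}=(1-p\Theta_h)q_k+p\big(O(e^{-cj_0})+o(1)\big),\qquad k\ge j_0,$$

while $q_{j_0}=1-O(j_0p)$. Solve this recursion, pass to the limit, and let $j_0\to\infty$. □

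### 6.2 Between grid points

The conditional exchangeability observed in [1] gives a maximal inequality over any number of overlapping steps.

**Lemma 6.2** (Forward and backward martingales). *Let $f_t$ be a fixed bounded symmetric function of the observations in $I_t$. Then*
$$\mathbb E\max_{0\le t\le h}|f_t-f_0|^4\le Ch^2\,\mathbb E|f_1-f_0|^4.$$

*Proof.* Given the observations in $I_t\cap I_{t-1}$, the variables $f_t$ and $f_{t-1}$ have the same conditional mean $e_t$. Write

$$f_t-f_{t-1}=(f_t-e_t)-(f_{t-1}-e_t).$$

The first terms are martingale differences for $\sigma(x_s:s\le t)$. The second terms are reversed martingale differences for $\sigma(x_s:s\ge t-W)$. By Jensen's inequality, each has $L^4$ norm at most $\|f_1-f_0\|_4$. Apply the Doob and Burkholder inequalities to both sums. □

**Lemma 6.3** (Alarms missed by a grid). *For $0<\eta\le1$ and $h\ge1$,*

$$\mathbb P\Big(Y_0\le-\eta,\ \max_{0\le t\le h}Y_t>0\Big)\le C\eta^{-4}(hd)^2p.$$

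*Proof.* Use Lemma 6.2 with $f_t=\min(1,(1+Y_t/\eta)_+)$. Let $f^\circ$ be the same function of the top eigenvalue $\lambda^\circ$ of $C_1$. The differences $f_1-f^\circ$ and $f_0-f^\circ$ have the same law, and

$$0\le f_0-f^\circ\le\eta^{-1}\kappa(\lambda(0)-\lambda^\circ)\,\mathbf 1\{Y_0>-\eta\}.$$

We have $\mathbb P(Y_0>-\eta)\le Cp$ and $(\kappa/a_-)^2\asymp d$. So it suffices to bound the $L^4$ norm of $\lambda(0)-\lambda^\circ$ by $C/a_-$, conditionally on $Y_0>-\eta$.

The first equation in (10) holds conditionally on any spectrum of $S_0$. For $t=1$, monotonicity of $Q^\circ$ and Cauchy–Schwarz give

$$\lambda(0)-\lambda^\circ\le\frac U{Q^\circ(\lambda(0))}\le\frac U{|\xi|^4}\sum_{i<W}\xi_i^2\big(\lambda(0)-\lambda_{i+1}(S_0)\big).$$

Given the spectrum, the right side has $L^4$ norm at most $C(\lambda(0)-\operatorname{tr}S_0/W)/W$. Now

$$\lambda(0)-\frac{\operatorname{tr}S_0}W\le(\lambda(0)-b)_++(b-n)+\Big(n-\frac{\operatorname{tr}S_0}W\Big)_+.$$

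The first term has conditional $L^4$ norm at most $C\Delta$, because $\mathbb P(\lambda(0)>b+s)\le e^{-\kappa s}$ by Lemma 3.2 and $p\ge e^{-2K}$. The second equals $W(1+\theta_++\theta_-)$. The third is decreasing in the spectrum, so by Lemma 3.1(a) its conditional norm is at most $C\sqrt{n/W}$. By (2), each is at most $CW/a_-$. □

### 6.3 The limit law

**Theorem 6.4** (Run length in any dimension). *Under Assumptions 2.1 and 2.2, for every $x>0$,*

$$\mathbb P\big(\Theta(R)\,p\,\tau>x\big)\longrightarrow e^{-x}.$$

*If in addition $W\Theta(R)p=O(1)$, then $\Theta(R)\,p\,\mathbb E\tau\to1$.*

*Proof.* Pass to a subsequence along which $R$ converges. If the limit exceeds one, apply Proposition 6.1 with $h=1$.

Suppose $R\to1$, so that $\Theta(R)\sim d$. Put $T=x/(\Theta(R)p)$ and $h=\lceil\delta/d\rceil$ for a fixed $\delta>0$. Keeping only the grid times, Proposition 6.1 and Lemma 3.3 give

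$$\limsup\mathbb P(\tau>T)\le e^{-x\omega(\delta)}.$$

For the lower bound, apply Proposition 6.1 at the threshold $b-\eta/\kappa$. Apply Lemma 6.3 to each of the $\lceil T/h\rceil$ grid intervals. By (9),

$$\liminf\mathbb P(\tau>T)\ge\exp\big(-xe^\eta\omega(\delta)\big)-Cx\eta^{-4}\delta.$$

Let $\delta\downarrow0$ and then $\eta\downarrow0$.

For the mean, take time intervals of length $\lceil1/(\Theta(R)p)\rceil$ separated by gaps of length $W$. They involve disjoint observations, and each eventually contains an alarm with probability at least $1/2$. If $W\Theta(R)p=O(1)$, the variables $\Theta(R)p\tau$ therefore have uniformly exponential tails. Their means converge. □

**Corollary 6.5** (Gumbel law). *Under Assumptions 2.1 and 2.2, if $T\Theta(R)p\to1$, then for every $y\in\mathbb R$,*

$$\mathbb P\Big(\kappa\big(\max_{0\le t\le T}\lambda(t)-b\big)\le y\Big)\longrightarrow\exp(-e^{-y}).$$

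*Proof.* Moving $b$ to $b+y/\kappa$ multiplies $p$ by $e^{-y}+o(1)$ and $\Theta(R)$ by $1+o(1)$. Apply Theorem 6.4 at that threshold. □

**Corollary 6.6** (Unknown spikes). *Let the observations be i.i.d. centered Gaussian vectors in $\mathbb R^{n+r}$, with $r$ fixed. Suppose their covariance has eigenvalues $\ell_1\ge\dots\ge\ell_r\ge1$ and $n$ further eigenvalues equal to one. Let $\tau^{(r)}$ be the first time that $\lambda_{r+1}(S_t)>b$. Define $p,R,\tau$ from the white model in dimension $n$.*

*Then $\tau^{(r)}$ stochastically dominates $\tau$. If $W\to\infty$, $p\to0$, $\log(1/p)=o(W)$ and*

$$\liminf\frac{\ell_r}{1+\sqrt{n/W}}>1,$$

*then Theorem 6.4 holds for $\tau^{(r)}$.*

*Proof.* In the population eigenbasis, the Gram matrix is $M_t+\Xi_tL\,\Xi_t^\top$. Here $M_t$ comes from the $n$ white coordinates, $\Xi_t$ is an independent $W\times r$ standard Gaussian matrix, and $L=\mathrm{diag}(\ell_j)$. Weyl's inequality gives $\lambda_{r+1}(S_t)\le\lambda_1(M_t)$, which proves the domination.

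By Schur complements, the number of eigenvalues of $S_t$ above $b$ equals the corresponding number for $M_t$ plus the number of positive eigenvalues of

$$\Xi_t^\top(b-M_t)^{-1}\Xi_t-L^{-1}.\tag{19}$$

Fix $\eta>0$ and condition on $\lambda_1(M_t)>b+\eta/\kappa$. The remaining spectrum is squeezed. By Lemma 4.2 and polarization, the first matrix in (19) is $a_-\mathrm{Id}+O_P(\kappa)$.

Now $R\to1$, so $\kappa=o(a_-)$ and $1/a_-\sim1+\sqrt{n/W}$. Hence (19) is positive definite with conditional probability tending to one, and then $\lambda_{r+1}(S_t)>b$.

The grid in the proof of Theorem 6.4 has $O(1/p)$ points. With probability tending to one, every grid time with $\lambda_1(M_t)>b+\eta/\kappa$ is therefore an alarm for $\lambda_{r+1}$. So $\limsup\mathbb P(\tau^{(r)}>T)\le\exp(-xe^{-\eta}\omega(\delta))$. Let $\delta,\eta\downarrow0$. The mean is treated as before. □

## 7 Non-Gaussian observations

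**Theorem 7.1** (Universality at polynomial horizons). *Let $n\asymp W\to\infty$. Suppose the coordinates of the $x_s$ are i.i.d. with a fixed law having mean zero, variance one and finite moments of all orders. Let $p$ still denote the Gaussian exceedance probability. If $p\to0$ and $\log(1/p)=O(\log W)$, the conclusions of Theorem 6.4 and Corollary 6.5 hold.*

We use the local Marchenko–Pastur law and edge rigidity [11, 20] in the following form. Let $S$ be the scatter matrix of $W$ or $W-1$ observations whose entries are independent, standardized and have uniformly bounded moments of every order. Recall that $\sigma\asymp n^{1/3}$, and fix a small $\varepsilon>0$. With probability $1-O(n^{-A})$ for every $A$, the resolvent $H=(z-S)^{-1}$ satisfies

$$\max_{i,j}|H_{ij}|\le\frac Cn,\qquad \Big|\operatorname{tr}H-\frac{\sqrt n}{\sqrt n+\sqrt W}\Big|\le\frac{n^{C\varepsilon}}\sigma\tag{20}$$

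for all $z$ with $|\operatorname{Re}z-\mu|\le\sigma n^\varepsilon$ and $\operatorname{Im}z=\sigma n^{-9\varepsilon}$. On the same event,

$$\lambda_j(S)\le\mu+\sigma(n^{\varepsilon/2}-cj^{2/3})\qquad(j\le n).\tag{21}$$

Constants in exponents $C\varepsilon$ do not depend on $\varepsilon$ or $A$.

*Proof.* Put $T=x/(\Theta(R)p)$, which is at most polynomial in $n$, and $w=\sigma n^{-\varepsilon}$. Since $K=O(\log n)$, (2) gives $\sigma\ll\Delta\le C\sigma\log n$ and $w\kappa\to0$. Call a data sequence a *hybrid* if each observation independently has a prescribed one of the two laws, Gaussian or non-Gaussian.

*Step 1: smoothing.* For $y=b+O(w)$, define

$$N_t=-\frac1\pi\operatorname{Im}\int_y^{\mu+\sigma n^\varepsilon}\operatorname{tr}(E+i\sigma n^{-9\varepsilon}-S_t)^{-1}\,dE\ \ge0.$$

On (21), $\lambda(t)>y+w$ implies $N_t\ge1/2$. If $\lambda(t)\le y-w$, the $j$th eigenvalue contributes at most $n^{-8\varepsilon}$ for $j\le n^\varepsilon$, and at most $Cn^{-8\varepsilon}j^{-4/3}$ otherwise. Then $N_t\le n^{-\varepsilon}$.

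Fix a large $A$, and then an integer $m$ large in terms of $A$ and $\varepsilon$. Let $\chi$ be smooth and increasing, equal to zero below $2^{-m-1}$ and to one above $2^{-m}$. For a set $\mathcal T$ of at most $T+W$ times, put

$$\Psi=\chi\Big(\sum_{t\in\mathcal T}N_t^m\Big).$$

Outside an event of probability $O(n^{-A})$,

$$\mathbf 1\{\max_{\mathcal T}\lambda(t)>y+w\}\le\Psi\le\mathbf 1\{\max_{\mathcal T}\lambda(t)>y-w\}.\tag{22}$$

Where a derivative of $\chi$ is nonzero, Hölder's inequality gives $\sum_tN_t^{m-k}\le|\mathcal T|^{k/m}$. Hence, for $1\le k\le4$, the absolute values of the $k$th partial derivatives of $\Psi$ in $(N_t)$ sum to at most $n^\varepsilon$.

*Step 2: replacing one observation.* Fix an observation $x_s$ and condition on all the others. For a window containing $s$, let $H$ be the resolvent with $x_s$ deleted. Inserting $x_s$ changes its trace by

$$\frac{x_s^\top H^2x_s}{1-\operatorname{tr}H-\zeta},\qquad \zeta=x_s^\top Hx_s-\operatorname{tr}H.$$

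By (20), $|1-\operatorname{tr}H|\ge c$. Using $HH^*=-\operatorname{Im}H/\operatorname{Im}z$, each matrix $B\in\{\sigma H,\sigma^2H^2\}$ satisfies

$$\|B\|_F\le n^{C\varepsilon},\qquad \max_{i,j}|B_{ij}|\le n^{-2/3+C\varepsilon}.$$

Also $\sum_i|(\sigma^2H^2)_{ii}|\le n^{C\varepsilon}$. Centered quadratic forms obey $\|x_s^\top Bx_s-\operatorname{tr}B\|_q\le C_q\|B\|_F$. Thus each $N_t$ changes by $O(n^{C\varepsilon}/\sigma)$, with probability exceeding $1-n^{-A}$ for every $A$.

Expand the denominator in $\zeta$, and expand $\Psi$ about its value without $x_s$. The remainder after third order is $O(\sigma^{-4}n^{C\varepsilon})$. The terms of order $k\le3$ are products of $k$ quadratic forms in matrices $B$ as above or their conjugates. Each product has at least one factor in $\sigma^2H^2$, and all factors in $\sigma H$ are centered. The coefficients do not depend on $x_s$, and their total absolute mass is at most $\sigma^{-k}n^{C\varepsilon}$.

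We compare the expectations of these products under the two laws of $x_s$.

- For $k=1$ they agree.
- For $k=2$ they differ by a multiple of $\sum_iB_{ii}B'_{ii}$. This is $O(n^{-2/3+C\varepsilon})$ because one matrix is of the form $\sigma^2H^2$.
- For $k=3$, the difference consists of second-order differences multiplied by traces of $\sigma^2H^2$, and of cumulant terms of the forms
$$\sum_{i,j}B_{ij}B'_{ij}B''_{ij},\quad\sum_{i,j}B_{ii}B'_{ij}B''_{jj},\quad\sum_{i,j}B_{ii}B'_{ij}B''_{ij},\quad\sum_iB_{ii}B'_{ii}B''_{ii}.$$
Since $\sum_i|B_{ii}|^2\le n^{-1/3+C\varepsilon}$, each is $O(n^{-1/3+C\varepsilon})$ by Cauchy–Schwarz.

The conditional difference is therefore $O(n^{-4/3+C\varepsilon})$, which is at most $n^{-5/4}$ for small $\varepsilon$.

If no affected window has an eigenvalue above $y-w$ after deleting $x_s$, then all affected $N_t$ are at most $2n^{-\varepsilon}$. In that case $\Psi$ changes by only $O(n^{-A})$.

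Let $\pi(y)$ be the supremum, over hybrids, of the probability that one of $W$ consecutive windows has an eigenvalue above $y$. Deleting an observation cannot raise an eigenvalue. So one replacement changes $\mathbb E\Psi$ by at most

$$n^{-5/4}\pi(y-w)+O(n^{-A}).\tag{23}$$

*Step 3: summing the replacements.* First let $\mathcal T$ consist of $W$ consecutive times, and write $\pi_G$ for the Gaussian probability. At most $2W$ replacements are needed, so (22) and (23) give

$$\pi(y+w)\le\pi_G(y-w)+Cn^{-1/4}\pi(y-w)+O(n^{1-A}).$$

Lemma 6.3 with $\eta=1$ and $h=\lceil1/d\rceil$ gives $\pi_G(b-O(w))\le CWdp$. Iterating $4A$ times, with $A$ large, yields $\pi(b-2w)\le CWdp$.

Now take $\mathcal T=[0,T]$ and $y=b\pm w$. The sum of (23) over all replacements is at most

$$C(T+W)n^{-5/4}\min(1,Wdp)+o(1)\le Cn^{-1/4}(1+Tdp)+o(1)=o(1).$$

By (22), $\mathbb P(\tau>T)$ lies within $o(1)$ of the interval between its Gaussian values at $b-2w$ and $b+2w$. Both tend to $e^{-x}$ because $w\kappa\to0$. The mean and the Gumbel law follow as in Section 6.3. □

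## 8 Discussion

To hold the probability of any false alarm in $T$ windows at $\alpha$, choose $b$ so that

$$T\,\Theta(R)\,p=-\log(1-\alpha).$$

The level is asymptotically exact whenever the resulting threshold satisfies Assumption 2.2.

Two cases show the range of the formula. For $n=1$ and $b/W$ converging to a constant above one, we have $R\sim b/W$. The walk (6) is then the one governing a moving sum of chi-square variables, as in the scalar theory [7].

For $n\asymp W$ and $T=W^\beta$ with $\beta>2/3$, we have $J\sim\frac23(\Delta/\sigma)^{3/2}$ and $\Theta(R)\sim2\Delta\sqrt{n/W}/\mu=W^{-2/3+o(1)}$. Lemma 4.3 and Corollary 6.5 give

$$\max_{t\le T}\lambda(t)=\mu+(1+o_P(1))\,\sigma\Big[\Big(\frac{3\beta}2-1\Big)\log W\Big]^{2/3}.$$

When $\beta<1$, all the windows in the record share a fraction $1-o(1)$ of their observations. The false-alarm time is nevertheless asymptotically memoryless.

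**Remark 8.1** (Scope). The bulk is white with known variance, and the observations are independent in time. General bulk spectra are not covered, since the positive dependence used here comes from the density (5). We prove no rate of convergence. When $W\Theta(R)p\to\infty$, we prove convergence in distribution but not convergence of the mean. Finally, the results calibrate the appearance of a new principal direction. They do not calibrate a test for the rotation of directions already present.

## References

[1] *Overlap-Driven Subspace Drift in Rolling Covariance Windows.* Manuscript, June 28, 2026.

[2] Z. Bao, G. Cipolloni, L. Erdős, J. Henheik, and O. Kolupaiev. Decorrelation transition in the Wigner minor process. arXiv:2503.06549, 2025.

[3] M. Chiani. Distribution of the largest eigenvalue for real Wishart and Gaussian random matrices and a simple approximation for the Tracy–Widom distribution. *J. Multivariate Anal.*, 129:69–81, 2014.

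[4] R. L. Dykstra and J. E. Hewett. Positive dependence of the roots of a Wishart matrix. *Ann. Statist.*, 6:235–238, 1978.

[5] L. Erdős and Y. Xu. Small deviation estimates for the largest eigenvalue of Wigner matrices. *Bernoulli*, 29(2), 2023.

[6] L. Erdős, H.-T. Yau, and J. Yin. Rigidity of eigenvalues of generalized Wigner matrices. *Adv. Math.*, 229:1435–1515, 2012.

[7] X. Fang and D. Siegmund. Poisson approximation for two scan statistics with rates of convergence. *Ann. Appl. Probab.*, 26:2384–2418, 2016.

[8] Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.*, 50:265–289, 1985.

[9] J. Huang, S. Xu, and Y. Xu. Dynamical edge universality and the Airy$_\beta$ line ensemble. arXiv:2611.25364, 2026.

[10] J. Huang and L. Zhang. A convergence framework for Airy$_\beta$ line ensemble via pole evolution. arXiv:2411.10586, 2024.

[11] A. Knowles and J. Yin. Anisotropic local laws for random matrices. *Probab. Theory Related Fields*, 169:257–352, 2017.

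[12] S. Karlin and Y. Rinott. Classes of orderings of measures and related correlation inequalities. I. *J. Multivariate Anal.*, 10:467–498, 1980.

[13] A. Koman. Error propagation in spectral functionals of shrinkage covariance estimators: perturbation bounds and calibrated inference. arXiv:2607.06373, 2026.

[14] B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*, 28:1302–1338, 2000.

[15] L. Li and J. Li. Online change-point detection in high-dimensional covariance structure with application to dynamic networks. arXiv:1911.07762, 2019.

[16] T. J. Lyons and W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque*, 157–158:249–271, 1988.

[17] G. L. O'Brien. Extreme values for stationary and Markov sequences. *Ann. Probab.*, 15:281–291, 1987.

[18] E. Paquette and O. Zeitouni. Extremal eigenvalue correlations in the GUE minor process and a law of fractional logarithm. *Ann. Probab.*, 45:4112–4166, 2017.

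[19] J. Pickands III. Upcrossing probabilities for stationary Gaussian processes. *Trans. Amer. Math. Soc.*, 145:51–73, 1969.

[20] N. S. Pillai and J. Yin. Universality of covariance matrices. *Ann. Appl. Probab.*, 24:935–1001, 2014.

[21] J. A. Ramírez, B. Rider, and B. Virág. Beta ensembles, stochastic Airy spectrum, and a diffusion. *J. Amer. Math. Soc.*, 24:919–944, 2011.

[22] D. Siegmund. *Sequential Analysis: Tests and Confidence Intervals.* Springer, New York, 1985.

[23] S. Sodin. A limit theorem at the spectral edge for corners of time-dependent Wigner matrices. arXiv:1312.1007, 2013.

[24] F. Spitzer. A combinatorial lemma and its application to probability theory. *Trans. Amer. Math. Soc.*, 82:323–339, 1956.

[25] M. Stojnic. Lifting/lowering Hopfield models ground state energies. Preprint, 2013.

[26] L. Xie and Y. Xie. Sequential detection of low-rank changes using extreme eigenvalues. arXiv:1706.04729, 2017.

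[27] L. Xie, Y. Xie, and G. V. Moustakides. Sequential subspace change-point detection. arXiv:1811.03936, 2018.

[28] Y. Xie and L. Seversky. Sequential low-rank change detection. arXiv:1610.00732, 2016.
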